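# Delegated Pandora's Box with Shared or Discounted Costs: Matroids and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

In the delegated Pandora's box problem of Bechtel, Dughmi, and Patel, a principal hands a costly combinatorial search to an agent with different preferences. We improve their guarantees for two cost models. As in their work, elements are independent, mechanisms are deterministic, and an indifferent agent acts in the principal's favor.

In the shared-cost model, the principal knows both players' value distributions and chooses how each probing cost is split. We show that the delegation gap for matroids is exactly $1/2$, where the published guarantee was $1/8$. For every downward-closed constraint on $n$ elements, we obtain a guarantee of $\Omega(1/\log n)$.

In the free-agent model, the principal pays all costs at a discount $\delta$. For every matroid we guarantee a $\min\{\delta,1/2\}$ fraction of the undiscounted optimum. This is optimal for $\delta\ge 1/2$, asymptotically optimal as $\delta\to0$, and within a factor $5/4$ of optimal in between. Finally, every constant positive discount gives a constant guarantee for constraints that have a constant-selectable greedy online contention resolution scheme. This answers a question of Bechtel, Dughmi, and Patel.

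## 1 Introduction

This paper continues the study of delegated search when information is costly. Kleinberg and Kleinberg [12] asked how much a *principal* loses by letting an *agent* search for a single option on their behalf. Bechtel, Dughmi, and Patel [5] extended the question to the combinatorial form [16] of Weitzman's Pandora's box problem [17]. The agent *probes* elements, each at a known cost, and learns their values to both players. The agent then proposes a feasible set. The principal commits in advance to the proposals they will accept.

For an example, take a power company that hires a contractor to survey sites for new plants. Surveys are expensive, only some combinations of sites can be developed, and the contractor prefers sites that bring it further work. The company must worry about which sites are recommended, and also about whether too many or too few are surveyed. Much therefore depends on who pays. If the costs are split in fixed proportions, no constant fraction of the principal's non-delegated utility can be guaranteed, even when only one element is selected [5]. Two other arrangements were shown in [5] to avoid this impossibility.

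- In the *free-agent model with discount $\delta$*, the agent pays nothing and the principal pays a $1-\delta$ fraction of every cost. A mechanism is *$(\alpha,\delta)$-factor* if it earns an $\alpha$ fraction of the non-delegated optimum at the original costs.
- In the *shared-cost model*, the principal announces a split of each element's cost. A mechanism is *$\alpha$-factor* if it earns an $\alpha$ fraction of the non-delegated optimum.

The main positive theorems of [5] start from an $\alpha$-selectable greedy online contention resolution scheme (OCRS). They produce an $(\alpha,1-\alpha)$-factor free-agent mechanism and an $\alpha/2$-factor shared-cost mechanism. For matroids, the resulting guarantees are $(1/4,3/4)$ and $1/8$.

### Our Models and Results

We keep both models, including the convention that the agent breaks ties in the principal's favor. Our results concern the existence of mechanisms, and we make no claims about running time.

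For the **shared-cost model**, we give a lossless reduction to greedy prophet inequalities against the almighty adversary (Theorem 5.3). It replaces the factor $\alpha/2$ of [5, Theorem 6.1] by $\alpha$. With the recent matroid prophet inequality of Abdi, Banihashem, Hajiaghayi, and Mittal [1], it shows that the delegation gap for matroids is exactly $1/2$. Inserting that inequality into the argument of [5] gives only $1/4$. For matchings the guarantee rises from $1/(4e)$ to $1/(2e)$, and for knapsacks from about $0.043$ to $1/5$.

We then drop the hypothesis on the constraint. Every downward-closed constraint on $n$ elements admits an $\Omega(1/\log n)$-factor shared-cost mechanism (Theorem 5.5). To our knowledge, this is the first polylogarithmic guarantee at this level of generality. It cannot be obtained by inserting a general prophet inequality into a reduction, since such inequalities lose a factor $\tilde\Omega(\log^2 n)$ [15]. We do not determine whether a constant is possible. We do show that the upper bound on the optimum used here and in [5] cannot certify more than $O(\log\log n/\log n)$.

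For the **free-agent model**, we give a $(\min\{\delta,1/2\},\delta)$-factor mechanism for every matroid (Theorem 4.3). Thus $(1/4,3/4)$ improves in both coordinates to $(1/2,1/2)$. This trade-off was previously stated only for uniform matroids [5, Proposition 5.1]. For $\delta\le1/2$ we prove an upper bound of $16\delta(1-\delta)/(4-3\delta)^2=\delta+O(\delta^2)$, already in rank one. Finally, [5] asks what an $\alpha$-selectable greedy OCRS yields when $\delta<1-\alpha$. We show that it yields a factor $\Omega(\alpha\delta/\log(2/\alpha))$ for every $\delta>0$ (Theorem 4.4).

### Additional Discussion of Related Work

Without probing costs, Bechtel and Dughmi [4] reduced delegation to greedy prophet inequalities, and [1] obtained the optimal factor $1/2$ for matroids. Banihashem, Hajiaghayi, Krysta, and Shin [3] obtained a constant for all downward-closed constraints, which [2] improved to $29/70$. In [1, 2, 3] the agent sees every value for free, so there is no search to motivate or restrain. Hajiaghayi, Krysta, Mahdavi, and Shin [10] study a different cost, that of inspecting the agent's report.

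Our matroid results build on [1], which fixes a direct sum of minors with one threshold per summand (see also [11]). We use their bound on the worst eligible basis. What we add for the free-agent model is a choice of thresholds that also pays for the probes.

The accounting of costs through capped values is from [13, 16], and its use with threshold rules is from [8]. Our logarithmic bound draws on Rubinstein's approach to downward-closed constraints [14]. It also borrows two ideas from the secretary algorithm of Rubinstein and Singla [15]: handle large values first, and assign each element a random value scale. Zhang [18] studies free-order prophet inequalities for these constraints. In those works the algorithm makes the selections itself, whereas we must make a self-interested agent willing to carry out the search.

## 2 Preliminaries

### 2.1 Pandora's Box

Let $E$ be a set of $n$ elements and let $\mathcal I\subseteq 2^E$ be downward closed. We delete elements that lie in no feasible set, so all singletons are feasible. Element $i$ has a cost $c_i\ge0$ and a value $X_i\ge 0$ with $c_i<\mathbb E X_i<\infty$. The values are independent. We write $X(S)=\sum_{i\in S}X_i$, and similarly for other vectors.

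A *policy* adaptively probes a set $P$ and selects a feasible $S\subseteq P$. Let $\mathrm{OPT}$ be the maximum of $\mathbb E[X(S)-c(P)]$ over policies.

The *cap* $\tau_i>0$ solves $\mathbb E(X_i-\tau_i)^+=c_i$, with $\tau_i=\infty$ if $c_i=0$. Put
$$Z_i=\min\{X_i,\tau_i\},\qquad V=\mathbb E\max_{S\in\mathcal I}Z(S).$$

**Lemma 2.1** ([13, 16]). *For every policy and element $i$,*
$$\mathbb E[X_i\mathbf 1_{i\in S}-c_i\mathbf 1_{i\in P}]=\mathbb E[Z_i\mathbf 1_{i\in S}]-\mathbb E[(X_i-\tau_i)^+\mathbf 1_{i\in P\setminus S}].$$
*In particular, $\mathrm{OPT}\le V$.*

*Proof.* The event $i\in P$ is independent of $X_i$, so $c_i\Pr[i\in P]=\mathbb E[(X_i-\tau_i)^+\mathbf 1_{i\in P}]$. Now use $X_i=Z_i+(X_i-\tau_i)^+$. ∎

All our guarantees are proved against $V$.

### 2.2 Greedy Prophet Inequalities

A *greedy strategy* $G$ consists of a nonempty downward-closed family $\mathcal F\subseteq\mathcal I$ and an upward-closed set $U_i\subseteq[0,\infty)$ for each element. The elements of $A=\{i:Z_i\in U_i\}$ are *eligible*. The *support* of $G$ is $K=\{i:\Pr[i\in A]>0\}$, and we take $U_i=\emptyset$ outside $K$. For $i\in K$, the event $X_i>\tau_i$ implies eligibility. Hence
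$$\mathbb E[X_i\mathbf 1_{i\in A}]=\mathbb E[Z_i\mathbf 1_{i\in A}]+c_i\qquad(i\in K).\tag{1}$$

Let $\operatorname{Max}(A)$ be the family of inclusion-maximal sets among the members of $\mathcal F$ contained in $A$. An almighty adversary, who orders the elements after seeing their values, can make greedy selection end at any of these sets. We therefore define
$$\operatorname{val}_Z(G)=\mathbb E\min_{S\in \operatorname{Max}(A)}Z(S),\qquad \operatorname{val}_X(G)=\mathbb E\min_{S\in \operatorname{Max}(A)}X(S).$$

**Theorem 2.2** ([1, Theorem 5.3]). *If $\mathcal I$ is a matroid, some greedy strategy has $\operatorname{val}_Z(G)\ge V/2$.*

We also need the main lemma behind this theorem, and we recall its short proof.

**Lemma 2.3** ([1, Lemma 5.1]). *Consider a matroid on $B$ with rank function $r$, independent integrable variables $\xi_i\ge0$, and a number $T\ge0$. Put $u_i=\mathbb E(\xi_i-T)^+$ and $A=\{i:\xi_i\ge T\}$. If $u(Q)\le T\,r(Q)$ for all $Q\subseteq B$, then the expected minimum of $\xi(S)$ over bases $S$ of $A$ is at least $u(B)$.*

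*Proof.* Every basis of $A$ has $r(A)$ elements and contains each $i\in A$ outside $\operatorname{span}(A-i)$. Since $A-i$ is independent of $\xi_i$, the expected minimum is at least
$$T\,\mathbb E\, r(A)+\sum_i u_i\Pr[i\notin \operatorname{span}(A-i)]\ \ge\ u(B)+\mathbb E\big[T\,r(A)-u(\operatorname{span}A)\big]\ \ge\ u(B).\qquad∎$$

### 2.3 Selectable Greedy OCRS

Fix a downward-closed family $\mathcal F$. Call $i$ *selectable for $R$* if $S+i\in\mathcal F$ for every $S\in\mathcal F$ with $S\subseteq R$. This property depends only on $R-i$ and is preserved when $R$ shrinks. If $i\in A$ is selectable for $A$, then $i$ lies in every member of $\operatorname{Max}(A)$.

Let $P_{\mathcal I}$ be the convex hull of the indicator vectors of feasible sets. For $q\in P_{\mathcal I}$, let $R(q)$ contain each $i$ independently with probability $q_i$. An *$\alpha$-selectable greedy OCRS* [9] assigns to each $q$ a possibly random downward-closed $\mathcal F\subseteq\mathcal I$, independent of $R(q)$. It guarantees that each $i$ is selectable for $R(q)$ with probability at least $\alpha$.

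The following construction is from [9]. Let $I^*$ maximize $Z(S)$ over $\mathcal I$ and put $q_i=\Pr[i\in I^*]$, so that $q\in P_{\mathcal I}$. Choose $U_i$ so that $Z_i\in U_i$ is the top $q_i$-quantile event. At an atom $t$, this is done by an independent random choice between $[t,\infty)$ and $(t,\infty)$. Then
$$z_i:=\mathbb E[Z_i\mathbf 1_{Z_i\in U_i}]\ge \mathbb E[Z_i\mathbf 1_{i\in I^*}],\qquad\text{so}\qquad \sum_i z_i\ge V.\tag{2}$$
Draw $\mathcal F$ from the OCRS. The resulting random greedy strategy has expected $\operatorname{val}_Z$ at least $\alpha\sum_i z_i$. Hence some fixed greedy strategy has $\operatorname{val}_Z(G)\ge\alpha V$.

## 3 Delegation Model

Element $i$ now also has a value $Y_i\ge0$ for the agent, with $c_i<\mathbb EY_i<\infty$. The pairs $(X_i,Y_i)$ are independent across elements, with arbitrary dependence within a pair. Probing $i$ reveals its *outcome* $(i,X_i,Y_i)$ to the agent. A *solution* is a set of outcomes of distinct elements that form a feasible set.

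The principal commits to a measurable *menu* of accepted solutions, which always includes the empty one. The agent probes adaptively and proposes an accepted solution made of probed outcomes. Outcomes cannot be falsified. We again write $P$ and $S$ for the probed and proposed sets.

Each greedy strategy $G$ defines a menu $\mathcal R_G$. It accepts a solution exactly when its elements are eligible and form a member of $\mathcal F$.

### 3.1 Model Variants

In the *free-agent model with discount $\delta\in[0,1]$*, the agent's utility is $Y(S)$ and the principal's is $X(S)-(1-\delta)c(P)$.

In the *shared-cost model*, the principal also announces shares $c_i'\in[0,c_i]$. The agent's utility is $Y(S)-c'(P)$ and the principal's is $X(S)-c(P)+c'(P)$.

### 3.2 Delegation Gap

Optimal policies for the agent exist by backward induction. Let $\mathrm{DEL}$ be the principal's expected utility under the optimal policy most favorable to the principal. This convention is part of the free-agent model of [5], and their shared-cost proof also relies on it. To bound $\mathrm{DEL}$ from below, it suffices to exhibit one optimal policy that serves the principal well.

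A mechanism has *factor $\alpha$* if $\mathrm{DEL}\ge\alpha\,\mathrm{OPT}$. The quantities $\mathrm{OPT}$, $\tau_i$ and $V$ always refer to the undiscounted costs. The *delegation gap* of a class of instances is the infimum, over the class, of the best achievable factor. A mechanism is *agent-agnostic* if it uses neither the agent's values nor their distributions.

The following known example [4, 12] applies to both models.

**Proposition 3.1.** *In both models, and for every discount, the delegation gap for rank-one matroids is at most $1/2$.*

*Proof.* Take two elements of cost zero. Let $(X_1,Y_1)=(1,2)$ and $Y_2=1$. Let $X_2=1/\varepsilon$ with probability $\varepsilon$ and $X_2=0$ otherwise. If the menu accepts element 1, the agent proposes it and the principal earns $1$. Otherwise the principal earns at most $\mathbb EX_2=1$. However, $\mathrm{OPT}=2-\varepsilon$. ∎

## 4 Free-Agent Model

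A free agent may probe every element that has a chance of being accepted. Our mechanisms budget for this.

**Lemma 4.1.** *If $G$ is a greedy strategy with support $K$, then $\mathcal R_G$ gives $\mathrm{DEL}\ge \operatorname{val}_X(G)-(1-\delta)c(K)$.*

*Proof.* It is optimal for the agent to probe all of $K$ and propose a member of $\operatorname{Max}(A)$ with the largest agent value. ∎

### 4.1 Efficient Delegation for Matroids

The thresholds of [1] balance rank against expected excess value. Applied to the capped values, this leaves nothing to pay for elements that are probed and then displaced. We instead balance the excess of the *uncapped* values, and switch an element off once its threshold passes its cap. The excess is then a discontinuous function of the threshold, which we handle with a convex program.

Let $M=(E,\mathcal I)$ be a matroid. Given $\theta\in(0,\infty)^E$, let $T_1>\dots>T_m$ be its distinct entries and put $B_j=\{i:\theta_i=T_j\}$. Let $M_j$ be obtained by contracting $B_1\cup\dots\cup B_{j-1}$ and restricting to $B_j$, and let $r_j$ be its rank function. Every independent set of $\bigoplus_jM_j$ is independent in $M$.

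**Lemma 4.2.** *For each $i$, let $e_i:(0,\infty)\to[0,\infty)$ be bounded, nonincreasing, and not identically zero. There are $\theta\in(0,\infty)^E$ and $u\in\mathbb R^E$ such that*

1. *$e_i(\theta_i+)\le u_i\le e_i(\theta_i-)$ for every $i$;*
2. *$u(Q)\le T_j\,r_j(Q)$ for every $j$ and $Q\subseteq B_j$;*
3. *$u(E)=\max_{S\in\mathcal I}\theta(S)$.*

*Proof.* Let $f(\theta)$ be the maximum $\theta$-weight of a basis of $M$, and define
$$\Phi(\theta)=f(\theta)-\sum_i\int_1^{\theta_i}\frac{e_i(s)}s\,ds .$$
This function is convex on $(0,\infty)^E$ because each integrand is nonincreasing. Since $M$ has no loops, $f(\theta)\ge\theta(E)/n$. Each function $t\mapsto t/n-\int_1^te_i(s)\,ds/s$ is continuous and tends to $+\infty$ both as $t\to0$ and as $t\to\infty$. Hence $\Phi$ has a minimizer $\theta$.

Since $0\in\partial\Phi(\theta)$, some $y\in\partial f(\theta)$ satisfies $e_i(\theta_i+)\le\theta_iy_i\le e_i(\theta_i-)$ for all $i$. Put $u_i=\theta_iy_i$, which gives the first claim.

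The vector $y$ is a convex combination of indicators of maximum-weight bases, which gives the third claim. A maximum-weight basis contains a basis of each set $B_1\cup\dots\cup B_j$, so it meets $B_j$ in a basis of $M_j$. Thus $y(Q)\le r_j(Q)$ for $Q\subseteq B_j$, which gives the second claim. ∎

**Theorem 4.3.** *For every matroid constraint and every $\delta\in[0,1]$, the free-agent model has an agent-agnostic $(\min\{\delta,1/2\},\delta)$-factor mechanism.*

*Proof.* Apply Lemma 4.2 with $e_i(t)=\mathbb E(X_i-t)^+\cdot\mathbf 1_{t<\tau_i}$. By its first claim, $u_i=\lambda_i\,\mathbb E(X_i-\theta_i)^+$, where

- $\lambda_i=1$ if $\theta_i<\tau_i$;
- $\lambda_i\in[0,1]$ if $\theta_i=\tau_i$;
- $\lambda_i=0$ if $\theta_i>\tau_i$.

Put $s_i=\mathbb E(Z_i-\theta_i)^+$. If $\theta_i\le\tau_i$, then $\mathbb E(X_i-\theta_i)^+=s_i+c_i$. If $\theta_i\ge\tau_i$, then $s_i=0$. So $u_i=s_i+\lambda_ic_i$ in all three cases.

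Write $s=\sum_is_i$ and $C=\sum_i\lambda_ic_i$. Since $Z_i\le\theta_i+(Z_i-\theta_i)^+$, the third claim gives
$$V\le u(E)+s=2s+C.$$

Now *admit* each element $i$ independently with probability $\lambda_i$. Let $G$ use the independent sets of $\bigoplus_jM_j$, with $U_i=[\theta_i,\infty)$ for admitted elements and $U_i=\emptyset$ for the others. Put $\xi_i=X_i$ if $i$ is admitted and $\xi_i=0$ otherwise.

Admitted elements have $0<\theta_i\le\tau_i$, so $i$ is eligible exactly when $\xi_i\ge\theta_i$. Also $\mathbb E(\xi_i-\theta_i)^+=u_i$. By the second claim, Lemma 2.3 applies to each $M_j$ with threshold $T_j$. Summing over $j$, and taking the expectation over admissions,
$$\mathbb E\big[\operatorname{val}_X(G)-(1-\delta)c(K)\big]\ \ge\ u(E)-(1-\delta)C\ =\ s+\delta C\ \ge\ \min\{\delta,\tfrac12\}\,V.$$
Fix an admitted set that attains at least this average and apply Lemma 4.1. The agent's values were never used. ∎

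With zero costs, this argument recovers Theorem 2.2.

### 4.2 Efficient Delegation for Every Positive Discount

An element pays for its discounted cost if it is selectable with probability at least $1-\delta$. Thinning the ground set lets any greedy OCRS reach this level on enough of the elements. The proof uses the union-of-copies argument familiar from threshold functions [6].

**Theorem 4.4.** *Suppose $P_{\mathcal I}$ has an $\alpha$-selectable greedy OCRS, with $\alpha>0$. Let $\delta\in(0,1]$ and $m=\lceil\ln(2/\alpha)/\delta\rceil$. Then the free-agent model has an agent-agnostic $(\alpha/(2m),\delta)$-factor mechanism.*

*Proof.* Draw $\mathcal F$ and the sets $U_i$ as in Section 2.3. Let $a_i$ be the probability, given $\mathcal F$, that $i$ is selectable for $R(q)$. Replace $U_i$ by $\emptyset$ if $a_i<\alpha/2$. Replace each remaining $U_i$ by $\emptyset$ independently with probability $1-1/m$. Call the resulting strategy $G$.

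Condition on $\mathcal F$. The eligible set $A$ contains each $i$ independently with probability at most $q_i/m$. Let $\sigma_i$ be the probability that $i$ is selectable for $A$. The union of $m$ independent copies of $A$ can be coupled to lie inside $R(q)$. If $i$ is selectable for $R(q)$, then it is selectable for each copy. Hence $a_i\le\sigma_i^m$.

When $a_i\ge\alpha/2$, it follows that $\sigma_i\ge a_i$ and
$$\sigma_i\ge(\alpha/2)^{1/m}\ge e^{-\delta}\ge1-\delta.$$
Selectability of $i$ is independent of $X_i$ and $U_i$. By (1), such an element therefore contributes at least
$$\sigma_i\Big(\frac{z_i}m+c_i\Pr[i\in K]\Big)-(1-\delta)c_i\Pr[i\in K]\ \ge\ \frac{a_iz_i}m$$
to the conditional expectation of $\operatorname{val}_X(G)-(1-\delta)c(K)$. The other elements contribute zero.

Since $\mathbb Ea_i\ge\alpha$, we have $\mathbb E[a_i\mathbf 1_{a_i\ge\alpha/2}]\ge\alpha/2$. By (2), the overall expectation is at least $\alpha V/(2m)$. Fix a strategy attaining this and apply Lemma 4.1. ∎

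The schemes of [9] now give the following.

**Corollary 4.5.** *For matching and knapsack constraints and every $\delta\in(0,1]$, the free-agent model has agent-agnostic $(\Omega(\delta),\delta)$-factor mechanisms.*

### 4.3 Free-Agent Model Impossibility

We next show that the coefficient of $\delta$ in Theorem 4.3 cannot be improved, even by menus that use the agent's values. In our instance, a rare jackpot exactly repays the discounted cost of a probe in expectation. The agent discards jackpots whenever an ordinary outcome is accepted.

**Proposition 4.6.** *For $0<\delta\le1/2$, the delegation gap of the free-agent model with discount $\delta$ on rank-one matroids is at most*
$$h(\delta)=\frac{16\,\delta(1-\delta)}{(4-3\delta)^2}.$$

*Proof.* Put
$$\gamma=\frac\delta{1-\delta},\qquad v_0=\frac{2\gamma}{4+\gamma}=\frac{2\delta}{4-3\delta},\qquad J=\frac{1-v_0}\gamma,\qquad L=\frac J{1-\delta}.$$
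For large $n$, let $p=n^{-1/2}$, $\varepsilon=n^{-2}$ and $\kappa=Jp$. There are $n$ identical elements of cost $c=\kappa/(1-\delta)$, so a discounted probe costs $\kappa$. Each element is

- *ordinary* with probability $p$, with $X_i=1+\gamma J$ and $Y_i$ uniform on $[L,L+1]$;
- a *jackpot* with probability $\varepsilon$, with $X_i=1+\kappa/\varepsilon$ and $Y_i=0$;
- worth zero to both players otherwise.

Both means exceed $c$. Also $\mathbb E(X_i-1)^+=\kappa(1+\gamma)=c$, so $\tau_i=1$. By Lemma 2.1, probing until the first nonzero value shows that $\mathrm{OPT}\ge1-(1-p)^n=1-o(1)$.

Fix a menu and any optimal policy for the agent. Call $i$ a *hit* if its outcome is ordinary and accepted by the menu, whether or not $i$ is probed. Let $H$ be the event that a hit exists, and on $H$ let $Y^*$ be the largest agent value of a hit. Define
$$\pi_i(y)=\Pr[i\text{ is a hit and }Y_i>y],\qquad k(y)=|\{i:\pi_i(y)>0\}|.$$
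Probing is free for the agent, so on $H$ the policy almost surely proposes a best hit. It also almost surely probes every $i$ with $\pi_i(Y^*)>0$, since otherwise it would miss a better hit with positive probability.

We first bound the number of these probes from below. Let $F(y)=\prod_i(1-\pi_i(y))$ and write $F(L)=(1-v)^2$ with $v\in[0,1]$. Then $\Pr[H]=v(2-v)$ and $F(L+1)=1$. The law of $Y^*$ restricted to $H$ has density $F'$.

For almost every $y$ we have $-\pi_i'(y)\le p\,\mathbf 1_{\pi_i(y)>0}$, and hence $F'\le Fkp/(1-p)$. By Cauchy–Schwarz on the unit interval $[L,L+1]$,
$$\mathbb E[k(Y^*)\mathbf 1_H]=\int kF'\ \ge\ \frac{1-p}p\int\frac{(F')^2}F\ \ge\ \frac{1-p}p\Big(\int \frac{F'}{\sqrt F}\Big)^2=\frac{1-p}p\,4v^2.\tag{3}$$

Next we bound the principal's utility. Let $N_i$ be the event that no element other than $i$ is a hit. A jackpot at $i$ is proposed only on the event $\{i\in P\}\cap N_i$, which is independent of the outcome of $i$. So the expected reward from jackpots is at most $n\varepsilon+\kappa\sum_i\Pr[i\in P,\,N_i]$. Adding the ordinary rewards and subtracting the costs gives
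$$\mathrm{DEL}\le(1+\gamma J)\Pr[H]+n\varepsilon-\kappa\sum_i\Pr[i\in P,\text{ not }N_i].$$
On $H$, at most one $N_i$ holds. The last sum is therefore at least $\mathbb E[k(Y^*)\mathbf 1_H]-1$. By (3),
$$\mathrm{DEL}\le\psi(v)+5Jp+n\varepsilon,\qquad\text{where }\psi(v)=(1+\gamma J)\,v(2-v)-4Jv^2.$$
We can rewrite $\psi(v)=v(2-v)+J(4+\gamma)\,v\,(v_0-v)$. This function is concave, and $\psi'(v_0)=2-2v_0-2\gamma J=0$. Its maximum is thus $v_0(2-v_0)=h(\delta)$. Let $n\to\infty$. ∎

**Corollary 4.7.** *The free-agent delegation gap for matroids equals $1/2$ when $\delta\ge1/2$, and is $\delta+O(\delta^2)$ as $\delta\to0$. For $0<\delta\le1/2$ it lies between $\delta$ and $5\delta/4$.*

*Proof.* Combine Theorem 4.3 with Propositions 3.1 and 4.6. For the last claim, $h(\delta)/\delta$ increases on $(0,1/2]$ and equals $60/49<5/4$ at $\delta=2/5$. For $\delta\ge2/5$ we have $1/2\le5\delta/4$. ∎

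## 5 Shared-Cost Model

For an upward-closed set $U$, put $d(i,U)=\mathbb E[Y_i\mathbf 1_{Z_i\in U}]$. Call the pair $(i,U)$ *attractive* if $d(i,U)>c_i$. The agent is willing to pay the whole cost of an attractive pair. For any other pair, the share $d(i,U)$ is permitted and leaves the agent no surplus. This distinction and these shares come from [5].

Call an accepted solution *$(i,U)$-extendable* if it does not use $i$ and remains accepted after adding any outcome of $i$ with $Z_i\in U$.

**Lemma 5.1.** *For any menu and shares, the agent has an optimal policy with the following property. For each attractive pair $(i,U)$, almost surely, if the proposal is $(i,U)$-extendable then $Z_i\notin U$.*

*Proof.* Agent values are nonnegative. So some optimal policy always proposes a solution that is inclusion-maximal among the accepted solutions made of probed outcomes. This gives the claim when $i$ has been probed.

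Suppose that with positive probability the policy stops with an $(i,U)$-extendable proposal while $i$ is unprobed. On that event, the agent could probe $i$ and add it if $Z_i\in U$. The conditional expected gain is $d(i,U)-c_i'>0$, contradicting optimality. ∎

**Lemma 5.2.** *Suppose the menu accepts outcomes of $i$ only when $Z_i\in U$, and $c_i'=d(i,U)\le c_i$. Then $i$ contributes at most zero to the agent's expected utility under every policy.*

*Suppose also that $\Pr[Z_i\in U]>0$, and that a policy proposes $i$ whenever it probes $i$ and finds $Z_i\in U$. Then $i$ contributes exactly zero to the agent and at least $\mathbb E[Z_i\mathbf 1_{i\in S}]$ to the principal.*

*Proof.* We have
$$\mathbb E[Y_i\mathbf 1_{i\in S}]\le\mathbb E[Y_i\mathbf 1_{Z_i\in U}\mathbf 1_{i\in P}]=c_i'\Pr[i\in P],$$
with equality for a policy of the stated kind. Such a policy never discards a probed outcome with $X_i>\tau_i$. The principal pays at most $c_i$ for the probe, so Lemma 2.1 gives the last claim. ∎

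### 5.1 Lossless Delegation from Greedy Strategies

The mechanism of [5] keeps only one of the two kinds of element, at a loss of a factor $2$. We show that both kinds can be kept. The reason is that the agent loses nothing by finishing with the attractive elements before touching the others.

**Theorem 5.3.** *For every downward-closed constraint and every greedy strategy $G$, the menu $\mathcal R_G$ with shares $c_i'=\min\{c_i,d(i,U_i)\}$ gives $\mathrm{DEL}\ge\operatorname{val}_Z(G)$.*

*Proof.* Let $H$ be the set of elements $i$ for which $(i,U_i)$ is attractive. Restrict the instance and the menu to $H$. Let $\pi$ be the optimal policy that Lemma 5.1 provides there, and let $u$ be its expected utility for the agent.

No policy for the full instance earns the agent more than $u$. By Lemma 5.2, the elements outside $H$ contribute at most zero. The contribution of $H$ can be reproduced in the restricted instance, by privately simulating the other outcomes and proposing $S\cap H$. That proposal is accepted because $\mathcal F$ is downward closed. So $H$ contributes at most $u$.

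Now consider the following policy. Run $\pi$, obtaining a set $S_H$, and start with $S=S_H$. Scan $K\setminus H$ in a fixed order. Probe $i$ if $S+i\in\mathcal F$, and then add it to $S$ if it is eligible. By Lemma 5.2 this policy earns the agent exactly $u$, so it is optimal.

We claim that the final set $S$ almost surely lies in $\operatorname{Max}(A)$. Suppose that $i\in A\setminus S$ and $S+i\in\mathcal F$. If $i\notin H$, the scan would have added $i$. If $i\in H$, then $S_H+i\in\mathcal F$. The proposal of $\pi$ was then $(i,U_i)$-extendable with $Z_i\in U_i$, which has probability zero.

The principal pays nothing for elements of $H$ and receives $X_i\ge Z_i$ from each one proposed. Lemma 5.2 covers the other probed elements. Hence $\mathrm{DEL}\ge\mathbb EZ(S)\ge\operatorname{val}_Z(G)$. ∎

**Corollary 5.4.** *The following hold in the shared-cost model.*

1. *The delegation gap for matroids is exactly $1/2$.*
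2. *An $\alpha$-selectable greedy OCRS for $P_{\mathcal I}$ gives an $\alpha$-factor mechanism. For matchings, the scheme of [9] gives the factor $1/(2e)$.*
3. *Knapsack constraints have $1/5$-factor mechanisms.*

*Proof.* By Theorem 5.3, each guarantee requires only a suitable greedy strategy. The first claim follows from Theorem 2.2 and Proposition 3.1. The second follows from Section 2.3.

For the third, we use per-unit prices as in [7] and check that they withstand the almighty adversary. Let the capacity be $1$ and the sizes be $s_i$. Call $i$ small if $s_i\le1/2$ and large otherwise. Then $V\le V_{\rm small}+V_{\rm large}$, where these are the benchmarks of the two restricted instances. The large elements form a rank-one matroid, so Theorem 2.2 obtains $V_{\rm large}/2$.

On the small elements, choose $T$ with $\sum_i\mathbb E(Z_i-Ts_i)^+=T/2$, so that $V_{\rm small}\le3T/2$. Use all feasible sets of small elements, with $U_i=[Ts_i,\infty)$. Let $\rho=\Pr[s(A)>1/2]$.

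If $s(A)>1/2$, every member of $\operatorname{Max}(A)$ has size above $1/2$. If $i\in A$ and $s(A-i)\le1/2$, every member contains $i$. The event $s(A-i)\le 1/2$ is independent of $Z_i$ and has probability at least $1-\rho$. Writing $Z(S)=Ts(S)+\sum_{i\in S}(Z_i-Ts_i)$, we get
$$\operatorname{val}_Z\ge\rho\,T/2+(1-\rho)\,T/2\ge V_{\rm small}/3.$$
The better of the two strategies obtains $V/5$. ∎

### 5.2 Delegation for All Downward-Closed Constraints

**Theorem 5.5.** *For every downward-closed constraint on $n$ elements, the shared-cost model has a mechanism with*
$$\mathrm{DEL}\ \ge\ \frac{V}{8000\,(\lceil\log_2n\rceil+1)}.$$

We will build a family of partial solutions, ordered from large values to small, in which every incomplete member has many possible extensions. If these extensions are attractive, the agent keeps extending voluntarily and is unlikely to find any dead end. If they are not, we make the agent indifferent and prescribe the search.

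The case $n=1$ follows from Corollary 5.4, so let $n\ge2$. Put
$$\ell=\lceil\log_2n\rceil+1,\qquad\Lambda=50\ell,\qquad b=2\,\mathbb E\max_iZ_i .$$
Our target is $V/(160\Lambda)$. By Corollary 5.4, a mechanism that accepts only singletons earns $b/4$. We may therefore assume that
$$b<V/(40\Lambda).\tag{4}$$

For $0\le j<\ell$, *level* $j$ has weight $w_j=b2^{-j}$. The pair $(i,j)$ is *active* if $Z_i\ge w_j$. Let $p_{ij}$ be the probability of this event, and ignore pairs with $p_{ij}=0$. The *type* of $(i,j)$ records whether $(i,[w_j,\infty))$ is attractive.

A *labelled set* is a set of pairs whose elements are distinct and form a feasible set. Its weight is the sum of the weights of its levels. It is active if all its pairs are active.

**Lemma 5.6.** *Under (4), there are a type, levels $j_1<\dots<j_h$, and powers of two $1\le a_1<\dots<a_h$ such that*
$$\sum_ta_tw_{j_t}\ge V/(40\Lambda)\tag{5}$$
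*and the following holds. Let $\mathcal B$ be the family of labelled sets that use only pairs of this type, with exactly $\Lambda a_t$ pairs on level $j_t$ for each $t$ and no others. Then $\mathcal B$ has an active member with probability at least $8^{-\ell}$.*

*Proof.* Markov's inequality gives $\Pr[\max_iZ_i\le b]\ge1/2$. Also,
$$\sum_i(Z_i-b)^+\,\mathbf 1[Z_k\le b\text{ for all }k\ne i]\le\max_iZ_i .$$
Taking expectations and using independence gives $\sum_i\mathbb E(Z_i-b)^+\le b$.

Take a feasible set maximizing $Z$. Label each of its elements by the least $j$ with $Z_i\ge w_j$, and drop the elements with no such $j$. The dropped elements are worth at most $nw_{\ell-1}\le b$ in total. Each labelled element satisfies $Z_i\le2w_j+(Z_i-b)^+$. So this active labelled set has expected weight at least $(V-2b)/2$.

Keep the type that carries more of this expected weight, and let $W$ be the weight of its pairs. By (4) we have $b<V/4000$. Hence $\mathbb EW\ge0.24V$ and $W\le nb\le nV/4000$. It follows that $\Pr[W\ge V/5]\ge1/n$.

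Fix a realization with $W\ge V/5$, and let $n_j$ count the kept pairs on level $j$. Let $a(j)$ be the largest of $1,2,4,\dots$ that is at most $n_j/\Lambda$, or $0$ if $n_j<\Lambda$. Then $n_j\le\Lambda(2a(j)+1)$. By (4),
$$\sum_ja(j)w_j\ge\frac{W-2b\Lambda}{2\Lambda}\ge\frac{3V}{40\Lambda}.$$

Retain level $j$ if $a(j)$ is positive and exceeds $a(j')$ for all $j'<j$. Any other level with $a(j)>0$ has $a(j)\le a(k)$, where $k$ is the last retained level before it. The weights halve from each level to the next, so the retained levels carry at least half of the sum. They therefore satisfy (5). Discarding the surplus pairs leaves an active member of the corresponding family $\mathcal B$.

The retained data are determined by a set of levels and a set of exponents, both subsets of $\{0,\dots,\ell-1\}$. One of these $4^\ell$ choices occurs with probability at least $4^{-\ell}/n\ge8^{-\ell}$. ∎

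Fix these data. Form a *schedule* that lists $j_1$ a total of $a_1$ times, then $j_2$ a total of $a_2$ times, and so on. A *prefix* is a labelled set of the chosen type whose levels, in increasing order, form an initial segment of the schedule. It is *complete* if it uses the whole schedule. Otherwise it is *at stage $t$*, where $j_t$ is the next entry.

The $a_t$ are distinct powers of two, so a prefix at stage $t$ has fewer than $2a_t$ pairs. A prefix is determined by a list of its elements in schedule order. Hence
$$\text{there are at most }n^{2a_t}\le e^{2\ell a_t}\text{ prefixes at stage }t.\tag{6}$$

For a family $\mathcal D$ of prefixes and $D\in\mathcal D$ at stage $t$, let $\Gamma(D)$ be the set of elements $i$ not used in $D$ such that $D+(i,j_t)\in\mathcal D$.

**Lemma 5.7.** *There is a family $\mathcal D$ of prefixes, containing $\emptyset$, in which every $D$ at stage $t$ satisfies*
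$$\sum_{i\in\Gamma(D)}p_{ij_t}\ge6\ell a_t.\tag{7}$$

*Proof.* We prune $\mathcal B$ deterministically. At each moment, let $\mathcal D$ consist of the prefixes contained in a surviving member. While some $D\in\mathcal D$ violates (7), delete all members containing $D$. Each prefix causes at most one round of deletions. It suffices to show that some member survives.

Consider a round caused by a prefix $D$ at stage $t$. Every member deleted in this round has at least $(\Lambda-1)a_t\ge k:=49\ell a_t$ pairs on level $j_t$ outside $D$. The elements of these pairs all lie in the current $\Gamma(D)$. So if any deleted member is active, at least $k$ elements of $\Gamma(D)$ are active on level $j_t$.

The number of such elements is a sum of independent indicators with mean $\mu<6\ell a_t$. It reaches $k$ with probability at most $(e\mu/k)^k\le e^{-k}$. By (6), the probability that a member deleted in any round is active is at most
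$$\sum_te^{-47\ell a_t}<8^{-\ell}.$$
By Lemma 5.6, some member is never deleted. ∎

*Proof of Theorem 5.5.* Fix $\mathcal D$ as in Lemma 5.7. For each type we arrange that the agent proposes an active complete prefix with probability at least $1/2$, and that the principal earns at least $\mathbb EZ(S)$. By (5), this gives $\mathrm{DEL}\ge V/(80\Lambda)$.

**Attractive pairs.** Charge the agent every cost in full. Accept a solution if its elements can be labelled to form a member of $\mathcal D$ that is active at the reported values. The principal pays nothing and earns $\mathbb EX(S)\ge\mathbb EZ(S)$.

Take the policy of Lemma 5.1, and let $D\in\mathcal D$ witness the acceptance of its proposal. Suppose $D$ is at stage $t$. Then the proposal is $(i,[w_{j_t},\infty))$-extendable for every $i\in\Gamma(D)$, and all these pairs are attractive. So, almost surely, no element of $\Gamma(D)$ is active on level $j_t$.

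For a fixed $D$, this last event has probability at most $e^{-6\ell a_t}$ by (7). By (6), the probability that it holds for any incomplete $D\in\mathcal D$ is at most $\sum_te^{-4\ell a_t}<1/2$. Otherwise the witness is complete.

**Unattractive pairs.** An element has only one share, so we first tie it to one level. Choose $\phi(i)\in\{1,\dots,h\}$ uniformly and independently for each $i$. Put $U_i=[w_{j_{\phi(i)}},\infty)$ if $(i,j_{\phi(i)})$ is an unattractive pair of positive probability, and $U_i=\emptyset$ otherwise. Accept every feasible set of eligible outcomes, and charge the agent $c_i'=d(i,U_i)$.

Consider the following policy, which starts from $D=\emptyset$ and repeats while $D$ is incomplete.

1. Let $t$ be the stage of $D$. *Examine* the first $i\in\Gamma(D)$ that has not been examined during stage $t$. If there is none, stop and say that stage $t$ *fails*.
2. If $\phi(i)=t$, probe $i$. If in addition $Z_i\ge w_{j_t}$, add $(i,j_t)$ to $D$.

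At the end, propose the elements of $D$. Each element is probed at most once, and every probed eligible element is proposed. By Lemma 5.2, for every $\phi$ this policy is optimal for the agent and earns the principal at least $\mathbb EZ(S)$.

It remains to bound the probability of failure, over both $\phi$ and the values. Put $\xi_i=\phi(i)$ if $Z_i\ge w_{j_{\phi(i)}}$ and $\xi_i=0$ otherwise. These variables are independent. Examining $i$ in stage $t$ asks whether $\xi_i=t$, and the evolution of $D$ depends only on the answers.

Any earlier question about the same $i$ concerned an earlier stage and was answered negatively. So, given all earlier answers, the probability of a positive answer is at least $p_{ij_t}/h$. This is at least $q:=p_{ij_t}/\ell$. Consequently,
$$\mathbb E\big[e^{-\mathbf 1[\xi_i=t]}\mid\text{earlier answers}\big]\le1-q/2\le e^{-q/2}.$$

Let $Q_t$ be the sum of $q$ over the questions of stage $t$, and let $N_t$ be the number of positive answers in that stage. Iterating the last inequality gives $\mathbb E\,e^{Q_t/2-N_t}\le1$.

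If stage $t$ fails at $D$, then all of $\Gamma(D)$ has been examined in that stage. Then $Q_t\ge6a_t$ by (7), while $N_t<a_t$. By Markov's inequality, stage $t$ fails with probability at most $e^{-2a_t}$. These probabilities sum to less than $1/2$. Hence some fixed $\phi$ reaches a complete prefix with probability at least $1/2$, and the principal uses that $\phi$. ∎

### 5.3 A Limit of the Capped Benchmark

As a comparison with $V$, Theorem 5.5 is tight up to a factor $O(\log\log n)$. We show this by adding costs to the standard disjoint-groups example (see [14]).

**Proposition 5.8.** *For infinitely many $n$, there is a downward-closed instance on which every shared-cost mechanism has $\mathrm{DEL}=O(V\log\log n/\log n)$.*

*Proof.* Take $k^k$ disjoint groups of $k$ elements each. A set is feasible if it lies within one group. Let $c_i=1/k$. Let $X_i=Y_i=2$ with probability $1/k$, and let both be zero otherwise. Then $\tau_i=1$. With probability at least $1-1/e$ some group is entirely nonzero, so $V\ge(1-1/e)k$.

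Let $N_g$ count the probed nonzero elements of group $g$, so that $\mathbb E\,c(P)=\sum_g\mathbb EN_g$. The agent's optimal utility is nonnegative. Hence $\mathrm{DEL}$ is at most the sum of the two players' utilities:
$$\mathrm{DEL}\le\mathbb E\Big[4\max_gN_g-\sum_gN_g\Big]\le12+\sum_g\mathbb E\big[4(N_g-3)^+-N_g\big].$$
After the first nonzero element of a group is found, the number of further ones is dominated by $B\sim\mathrm{Bin}(k,1/k)$. Since $\mathbb E(B-2)^+\le\mathbb E\binom B3\le1/6$, we have $\mathbb E(N_g-3)^+\le\Pr[N_g\ge1]/6$. So every term of the last sum is nonpositive, and $\mathrm{DEL}\le12$. Finally, $k=\Theta(\log n/\log\log n)$. ∎

This proposition does not bound the delegation gap itself, because $\mathrm{OPT}$ is also $O(1)$ on these instances.

## 6 Open Questions

- Is the shared-cost delegation gap constant for all downward-closed constraints, as it is without costs [2, 3]? By Proposition 5.8, a proof would need a benchmark tighter than $V$.
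- What is the exact free-agent gap for matroids when $0<\delta<1/2$? We have placed it between $\delta$ and $\min\{h(\delta),1/2\}$.
- What are the optimal shared-cost factors for matchings and knapsacks?
- Propositions 3.1 and 4.6 concern deterministic menus. Can lotteries over solutions improve the worst-case trade-off between the discount and the guarantee?
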